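# ESTIMATES FOR A FRÉCHET NORMAL CONE WITHOUT THE FARKAS LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the normal cone mapping of a finite system of linear inequalities with variable right-hand side in a reflexive Banach space. Qui's lower estimate for the Fréchet normal cone to its graph is proved directly from the definitions, with no use of the Farkas lemma or of multipliers. The same argument, combined with tests along rays, computes the cone exactly under no constraint qualification. The known upper estimate, its exactness under linear independence, and the possible strictness of both estimates are also recovered.

*Mathematics Subject Classification.* 49J53, 49J52, 49J40.

*Key words and phrases.* Perturbed polyhedron, Fréchet normal cone, feasible direction, indispensable constraint.

## 1. Introduction

Fix a real reflexive Banach space $X$ and functionals $a_i^*\in X^*$ indexed by $T=\{1,\dots,m\}$. Each $b\in\mathbb R^m$ determines a polyhedron and, at each of its points, a set of active indices:

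$$\Theta(b)=\{x\in X\mid \langle a_i^*,x\rangle\le b_i\ \ \forall i\in T\},\qquad I(x,b)=\{i\in T\mid \langle a_i^*,x\rangle=b_i\}.$$

The associated *normal cone mapping* is

$$\mathcal F(x,b)=\{u^*\in X^*\mid \langle u^*,u-x\rangle\le 0\ \ \forall u\in\Theta(b)\}\tag{1.1}$$

for $x\in\Theta(b)$, and $\mathcal F(x,b)=\emptyset$ otherwise. We study the Fréchet normal cone $\widehat N$ to $\operatorname{gph}\mathcal F$ at an arbitrary point $\bar z=(\bar x,\bar b,\bar x^*)$ of this graph. It is known that

$$E_0\subset\widehat N\subset E\tag{1.2}$$

for two explicit cones $E_0$ and $E$, which are defined in Section 2.

For fixed $b$, the corresponding cone was computed by Dontchev and Rockafellar [2] and, in reflexive spaces, by Henrion, Mordukhovich and Nam [3]. The upper estimate in (1.2) is due to Yao and Yen [10] for $X=\mathbb R^n$. Nam [6] extended it to reflexive spaces and showed that it is exact when the active functionals are linearly independent. The lower estimate is the main theorem of Qui [7, Theorem 4.1], which extends [10, Lemma 4.2]. Qui also answered two questions from [10] by showing that each inclusion can be strict. Exact formulas came later: in [8] under positive linear independence, and in [9] and the paper of Huy and Yao [4] without regularity assumptions.

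The proof of the lower estimate in [7] has two ingredients. One is an elementary identity involving the slacks $b_i-\langle a_i^*,x\rangle$, which we keep. The other is the theorem that $\mathcal F(x,b)$ is generated by the active functionals. This is quoted from [6] and rests on the generalized Farkas lemma [1]. We eliminate the second ingredient: it is enough to insert the single point $u=x+tv$ in (1.1). The resulting proof, that of Theorem 4.1 below, takes a few lines and uses no quoted result, separation argument or compactness.

The same substitution gives the exact value of $\widehat N$ (Theorem 4.2), because we describe the relevant constraints by directions rather than by multipliers. We claim no priority for having an exact formula, and the feasible direction lemma and the tests along rays are standard tools. The contribution is the proof, which shows that these tools suffice. Our comparison of proofs is with [7]; the full texts of [4, 8, 9] were not available to us.

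Section 2 fixes the notation. Section 3 treats the upper estimate, and Section 4 the lower estimate and the exact formula. The proof of Theorem 4.1 does not depend on Section 3.

## 2. Basic definitions and preliminaries

A triple $\xi=(x^*,b^*,v)\in X^*\times\mathbb R^m\times X$ acts on $z=(x,b,u^*)\in X\times\mathbb R^m\times X^*$ by

$$\langle\xi,z\rangle=\langle x^*,x\rangle+\langle b^*,b\rangle+\langle u^*,v\rangle .$$

Every continuous linear functional on $X\times\mathbb R^m\times X^*$ has this form, and this is our only use of reflexivity. The *Fréchet normal cone* [5] is

$$\widehat N=\widehat N(\bar z;\operatorname{gph}\mathcal F)=\Big\{\xi\ \Big|\ \limsup_{z\to\bar z,\ z\in\operatorname{gph}\mathcal F}\frac{\langle\xi,z-\bar z\rangle}{\|z-\bar z\|}\le0\Big\}.\tag{2.1}$$

**Lemma 2.1.** *Let $x\in\Theta(b)$ and $d\in X$ satisfy $\langle a_i^*,d\rangle\le0$ for all $i\in I(x,b)$. Then $x+td\in\Theta(b)$ for small $t>0$, and $\langle u^*,d\rangle\le0$ for all $u^*\in\mathcal F(x,b)$.*

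*Proof.* Moving along $d$ preserves the active inequalities, and the finitely many others stay strict for small $t$. Now take $u=x+td$ in (1.1). □

Write $I=I(\bar x,\bar b)$ and $\bar I=T\setminus I$. The *tangent cone* $T(\bar x;\Theta(\bar b))$ is the closure of the cone generated by $\Theta(\bar b)-\bar x$. We have

$$T(\bar x;\Theta(\bar b))=\{v\in X\mid\langle a_i^*,v\rangle\le0\ \ \forall i\in I\}.\tag{2.2}$$

Indeed, the right side is a closed cone containing $\Theta(\bar b)-\bar x$, and Lemma 2.1 gives the other inclusion. Put

$$K=\{v\in T(\bar x;\Theta(\bar b))\mid\langle\bar x^*,v\rangle=0\},\qquad K^*=\{x^*\in X^*\mid\langle x^*,w\rangle\le0\ \ \forall w\in K\}.$$

For $S\subset I$, let

$$C(S)=\Big\{(x^*,b^*,v)\ \Big|\ v\in K,\ \ x^*=-\sum_{i\in I}b_i^*a_i^*,\ \ b^*_{\bar I}=0,\ \ b^*_{I\setminus S}\le0\Big\},$$

where an index set in a subscript selects the corresponding components. The cone $C(S)$ increases with $S$. It also determines $S$: if $e_i$ denotes the $i$th unit vector of $\mathbb R^m$, then

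$$(-a_i^*,e_i,0)\in C(S)\iff i\in S.\tag{2.3}$$

The lower cone of [7] is

$$E_0=\{(x^*,b^*,v)\in C(\emptyset)\mid x^*\in K^*\}.$$

The upper cone depends on a given *multiplier*, that is, a vector $(\lambda_i)_{i\in I}\ge0$ with $\bar x^*=\sum_{i\in I}\lambda_ia_i^*$. With $P=\{i\in I\mid\lambda_i>0\}$, it is

$$E=\{(x^*,b^*,v)\in C(P)\mid x^*\in K^*\}.$$

Multipliers enter only the statements about $E$, which hold for every choice of multiplier.

The condition $x^*\in K^*$ is redundant in both definitions. To see this, let $w\in K$. By (2.2), the terms of $\langle x^*,w\rangle=\sum_{i\in I}(-b_i^*)\langle a_i^*,w\rangle$ with $b_i^*\le0$ are nonpositive, which settles the case of $E_0$. In the case of $E$, the terms with $i\in P$ vanish, because $\sum_{i\in I}\lambda_i\langle a_i^*,w\rangle=0$ is a sum of nonpositive numbers. Hence

$$E_0=C(\emptyset),\qquad E=C(P).\tag{2.4}$$

## 3. Upper estimate

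We single out the constraints without which $\bar x^*$ would cease to be a normal at $\bar x$.

**Definition 1.** An index $i\in I$ is *indispensable* if there is $d_i\in X$ such that

$$\langle\bar x^*,d_i\rangle>0\quad\text{and}\quad\langle a_j^*,d_i\rangle\le0\ \ \forall j\in I\setminus\{i\}.\tag{3.1}$$

The set of indispensable indices is denoted by $J$.

**Theorem 3.1.** *At every $\bar z\in\operatorname{gph}\mathcal F$ one has $\widehat N\subset C(J)\subset E$.*

*Proof.* Let $\xi=(x^*,b^*,v)\in\widehat N$. Call $w$ *admissible* if $\bar z+tw\in\operatorname{gph}\mathcal F$ for all small $t>0$. By (2.1), $\langle\xi,w\rangle\le0$ for each admissible $w$. We use three kinds of such directions.

(a) *Translating the polyhedron.* For $h\in X$, put $Ah=(\langle a_i^*,h\rangle)_{i\in T}$. Since $\Theta(\bar b+tAh)=\Theta(\bar b)+th$, the direction $(h,Ah,0)$ is admissible. Applying this to $h$ and $-h$ gives $x^*=-\sum_{i\in T}b_i^*a_i^*$.

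(b) *Moving the normal.* By (1.1), $\mathcal F(\bar x,\bar b)$ is a convex cone containing $\bar x^*$ and every $a_i^*$ with $i\in I$. So $(0,0,\pm\bar x^*)$ and $(0,0,a_i^*)$, $i\in I$, are admissible. By (2.2), this gives $v\in K$.

(c) *Moving one constraint.* Let $e=\pm e_i$ with $i\in\bar I$, or $e=e_i$ with $i\in I\setminus J$. For small $t>0$ we have $\bar x\in\Theta(\bar b+te)$, and every $u\in\Theta(\bar b+te)$ satisfies

$$\langle a_j^*,u-\bar x\rangle\le0\quad\forall j\in I\setminus\{i\}.$$

It follows that $\langle\bar x^*,u-\bar x\rangle\le0$, by Lemma 2.1 if $i\in\bar I$ and by Definition 1 if $i\in I\setminus J$. So $(0,e,0)$ is admissible, which gives $b^*_{\bar I}=0$ and $b^*_{I\setminus J}\le0$.

Together, (a)–(c) show that $\xi\in C(J)$. Finally, for $i\in J$, (3.1) gives $0<\langle\bar x^*,d_i\rangle\le\lambda_i\langle a_i^*,d_i\rangle$, so $\lambda_i\ne0$. Thus $J\subset P$, and $C(J)\subset C(P)=E$. □

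The first question of [10] asks whether $\widehat N=E$ always holds. Qui's negative answer can be seen on the real line.

**Proposition 3.2.** (Cf. [7, Proposition 3.3]) *It can happen that $\widehat N\ne E$ for every multiplier.*

*Proof.* Take $X=\mathbb R$, $m=2$, $a_1^*=a_2^*=\bar x^*=1$, $\bar x=0$ and $\bar b=(0,0)$. Condition (3.1) requires both $d_i>0$ and $d_i\le0$, so $J=\emptyset$. Every multiplier satisfies $\lambda_1+\lambda_2=1$, so there is some $i\in P$. By (2.3), (2.4) and Theorem 3.1, $(-1,e_i,0)\in E\setminus\widehat N$. □

**Remark 1.** Like the example in [7], this one has positively linearly independent functionals: no nontrivial nonnegative combination of them vanishes. It also satisfies the Slater condition, since both inequalities are strict at $x=-1$.

## 4. Lower estimate

We now prove the main theorem of [7].

**Theorem 4.1.** *At every $\bar z\in\operatorname{gph}\mathcal F$ one has $E_0\subset\widehat N$.*

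*Proof.* Let $\xi=(x^*,b^*,v)\in E_0$, and let $z=(x,b,u^*)\in\operatorname{gph}\mathcal F$ be so close to $\bar z$ that the inequalities indexed by $\bar I$ remain strict. Since $x^*=-\sum_{i\in I}b_i^*a_i^*$, $b^*_{\bar I}=0$, $\langle\bar x^*,v\rangle=0$, and $\langle a_i^*,\bar x\rangle=\bar b_i$ for $i\in I$,

$$\langle\xi,z-\bar z\rangle=\sum_{i\in I}b_i^*\big(b_i-\langle a_i^*,x\rangle\big)+\langle u^*,v\rangle.\tag{4.1}$$

The sum is nonpositive because $b_I^*\le0$ and $x\in\Theta(b)$. As $\langle a_i^*,v\rangle\le0$ for $i\in I$ and the other inequalities are strict, $x+tv\in\Theta(b)$ for small $t>0$. Hence $\langle u^*,v\rangle\le0$ by (1.1). So (4.1) is nonpositive, and $\xi\in\widehat N$. □

To close the gap between Theorems 3.1 and 4.1, it suffices to observe that indispensable constraints stay active near $\bar z$.

**Theorem 4.2.** *At every $\bar z\in\operatorname{gph}\mathcal F$ one has $\widehat N=C(J)$.*

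*Proof.* By Theorem 3.1, we need only show that each $\xi=(x^*,b^*,v)\in C(J)$ lies in $\widehat N$. Fix vectors $d_i$, $i\in J$, as in (3.1). For all $z=(x,b,u^*)\in\operatorname{gph}\mathcal F$ close enough to $\bar z$,

$$I(x,b)\subset I\quad\text{and}\quad\langle u^*,d_i\rangle>0\ \ \forall i\in J.$$

If some $i\in J$ were not in $I(x,b)$, then $I(x,b)\subset I\setminus\{i\}$, and Lemma 2.1 would give $\langle u^*,d_i\rangle\le0$. Hence $J\subset I(x,b)$.

Identity (4.1) did not use the signs of the $b_i^*$, so it holds for $\xi$. Its terms with $i\in J$ vanish, and all its other terms are nonpositive as before. Therefore $\xi\in\widehat N$. □

**Corollary 4.3.** *One has $\widehat N=E_0$ if and only if $J=\emptyset$, and $\widehat N=E$ if and only if $J=P$. In particular, $\widehat N=E$ if the functionals $a_i^*$, $i\in I$, are linearly independent (Nam [6]).*

*Proof.* The equivalences follow from Theorem 4.2, (2.3) and (2.4). Under linear independence, the map $d\mapsto(\langle a_j^*,d\rangle)_{j\in I}$ is onto $\mathbb R^I$, since no nonzero vector is orthogonal to its range. For $i\in P$, choose $d_i$ that is mapped to the $i$th unit vector. Then $\langle\bar x^*,d_i\rangle=\lambda_i>0$, so (3.1) holds. Thus $P\subset J$, and the reverse inclusion was shown in the proof of Theorem 3.1. □

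The second question of [10] asks whether $\widehat N=E_0$ always holds. One inequality in one variable suffices to recover Qui's negative answer.

**Proposition 4.4.** (Cf. [7, Proposition 4.2]) *It can happen that $\widehat N\ne E_0$.*

*Proof.* Take $X=\mathbb R$, $m=1$, $a_1^*=\bar x^*=1$ and $\bar x=\bar b=0$. Then $d_1=1$ satisfies (3.1), so $J\neq\emptyset$ and Corollary 4.3 applies. □

**Remark 2.** The Farkas lemma serves only to translate Theorem 4.2 into the language of multipliers. It states that a linear functional on a real vector space is a nonnegative combination of linear functionals $f_1,\dots,f_k$ if and only if it is nonpositive wherever all the $f_j$ are [1]. Consequently, $I\setminus J$ is the set of active indices at which some multiplier vanishes. To our recollection, this is the index set in the exact formulas of [8, 9]. None of the proofs above uses this description.

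## References

[1] D. Bartl, A short algebraic proof of the Farkas lemma, *SIAM J. Optim.* **19** (2008), 234–239.

[2] A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996), 1087–1105.

[3] R. Henrion, B. S. Mordukhovich and N. M. Nam, Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities, *SIAM J. Optim.* **20** (2010), 2199–2227.

[4] N. Q. Huy and J.-C. Yao, Exact formulae for coderivatives of normal cone mappings to perturbed polyhedral convex sets, *J. Optim. Theory Appl.* **157** (2013), 25–43.

[5] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I: Basic Theory, Springer, Berlin, 2006.

[6] N. M. Nam, Coderivatives of normal cone mappings and Lipschitzian stability of parametric variational inequalities, *Nonlinear Anal.* **73** (2010), 2271–2282.

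[7] N. T. Qui, Upper and lower estimates for a Fréchet normal cone, *Acta Math. Vietnam.* **36** (2011), 601–610.

[8] N. T. Qui, Linearly perturbed polyhedral normal cone mappings and applications, *Nonlinear Anal.* **74** (2011), 1676–1689.

[9] N. T. Qui, New results on linearly perturbed polyhedral normal cone mappings, *J. Math. Anal. Appl.* **381** (2011), 352–364.

[10] J.-C. Yao and N. D. Yen, Coderivative calculation related to a parametric affine variational inequality, Part 1: Basic calculations, *Acta Math. Vietnam.* **34** (2009), 157–172.
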